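# How Many Neurons of a Constrained Monotonic Network Must Be Reflected?

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with non-negative weights and a convex non-decreasing activation computes only convex functions. Constrained monotonic networks remove this restriction by giving some neurons the point reflection of the activation. We ask how many neurons have to be reflected. For ELU and softplus, the answer is exactly the input dimension $d$, whatever the target and the accuracy. For ReLU, accuracy $\varepsilon$ on Lipschitz targets takes $\Theta(1/\varepsilon)$ reflected neurons. These are instances of a dichotomy covering every non-affine, convex, non-decreasing Lipschitz activation: either exactly $d$ reflected neurons are necessary and sufficient for universal approximation, or at least a constant multiple of $\log\log(1/\varepsilon)$ are needed. An elementary property of the graph of the activation decides which case occurs. We also construct an activation for which the doubly logarithmic bound is attained.

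**Keywords:** monotonicity · universal approximation · activation functions

## 1 Introduction

Many predictive models are required to be monotone in some of their inputs. Non-negative weights and non-decreasing activations guarantee this. With a convex activation such as ReLU or ELU, however, they also force the model to be convex. Existing weight-constrained architectures avoid convexity in two ways:

1. **Bounded activations.** Every neuron uses a sigmoid or a threshold function [Daniels and Velikova, 2010; Mikulincer and Reichman, 2022].
2. **Reflected activations.** Some neurons use a convex activation $\breve\rho$, and the others use its concave point reflection $\hat\rho(u)=-\breve\rho(-u)$ [Runje and Shankaranarayana, 2022; Sartor et al., 2025].

In the architecture of Runje and Shankaranarayana, an *activation selector* makes this choice separately for each neuron. The reflected neurons are the only source of non-convexity, so it is natural to ask how few of them are enough.

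One might expect their number to grow with the number of concave stretches of the target. This is correct for ReLU and false for ELU. A single reflected ELU suffices for every continuous monotone function of one variable, and $d$ of them suffice in $d$ variables.

Our results are the following.

1. Fewer than $d$ reflected neurons are never universal (Lemma 2).
2. We attach a *bend number* to each activation. If it is infinite, as for ELU and softplus, then $d$ reflected neurons are universal, at constant depth (Theorem 6).
3. If it is finite, then $\Omega(\log\log(1/\varepsilon))$ reflected neurons are needed, at any depth and width (Theorem 8). This gap is sharp (Theorem 10).
4. The dichotomy extends to partially monotone targets (Corollary 11).
5. For ReLU the number is $\Theta(1/\varepsilon)$ in every fixed dimension (Theorem 12).

All proofs are in the appendix.

## 2 Related work

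### 2.1 Activation functions

Eidnes and Nøkland [2018] reflect half of the neurons of a layer in order to improve training. Runje and Shankaranarayana [2022] combine reflection with sign constraints on the weights, and theirs is the model studied here. The convexity of networks without reflected neurons was noted by Liu et al. [2020]. Bakaev et al. [2025] show that such ReLU networks cannot even approximate the convex function $\max(x_1,x_2)$. So in several variables it is not enough to make the target convex by a change of coordinates.

### 2.2 Universal approximation property

Daniels and Velikova [2010] prove universality with $d$ hidden layers of sigmoids. The 2023 version of the paper of Runje and Shankaranarayana transfers this result by adding a third, saturated activation. Mikulincer and Reichman [2022] need only three hidden layers, with $O_d(\varepsilon^{-d})$ threshold neurons for Lipschitz targets. Closest to our setting, Sartor et al. [2025] prove universality with three hidden layers that alternate between a one-sided saturating activation and its reflection. Their convex–concave–convex construction uses one reflected neuron per interpolated point.

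In all these constructions the number of non-convex neurons grows with the accuracy. For ELU and softplus we reduce it to the minimum $d$, with total size still $O_d(\varepsilon^{-d})$ and with seven hidden layers. We borrow two ideas from Mikulincer and Reichman: detecting orthants before detecting level sets, and using the fact that a monotone neuron switches only once along a chain.

### 2.3 Counting exceptional gates

Our question is modelled on the theorem of Markov [1958] that $\lceil\log_2(n+1)\rceil$ negations suffice for every system of Boolean functions of $n$ variables. We know of no earlier count of this kind for reflected neurons.

The expanding sequences used below are those satisfying the doubling differences condition of Bukh and Matoušek [2012], who build on work of Rosenthal. The induction ending the proof of Lemma 7 resembles the proof of their Lemma 4.1. Lemma 2 uses the maximum principle for functions that Harvey and Lawson [2009] call subaffine. The hard target in Theorem 8 is built from a partial sum of the Takagi function.

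## 3 Constrained networks with few reflected neurons

The cubic $x^3$ on $[-1,1]$, the motivating example of Runje and Shankaranarayana, already separates the activations.

- **Reflected ReLUs.** Each pre-activation is non-decreasing in $x$, so it changes sign at most once. A network with $k$ reflected ReLUs is therefore convex on a subinterval of $[-1,-1/2]$ of length $1/(2k+2)$. For fixed $k$, the error cannot tend to zero.
- **One reflected ELU.** Let $y=\hat\rho(C(x+1))=1-e^{-C(x+1)}$. A smooth increasing $f$ is a convex function of $y$ whenever $f''+Cf'\ge0$. For $f(x)=x^3+\eta x$, this holds when $C\ge\sqrt{3/\eta}$. So one reflected neuron followed by a convex layer approximates the cubic arbitrarily well.

### 3.1 Counting reflected neurons

We call $\breve\rho:\mathbb R\to\mathbb R$ *admissible* if it is convex, non-decreasing, Lipschitz and not affine. Its limiting slopes at $-\infty$ and $+\infty$ are denoted by $\alpha$ and $\beta$, so $0\le\alpha<\beta<\infty$. Throughout, $\breve\rho$ is admissible, and *monotone* means non-decreasing in every variable.

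**Definition 1 (Constrained network).** A *constrained network* is a layered feed-forward network with non-negative weights, arbitrary biases and an affine scalar output. Each hidden neuron has a selector $s\in[0,1]$ and uses the activation $s\breve\rho+(1-s)\hat\rho$. It is *reflected* if $s<1$.

Let $\mathcal F_d$ be the set of monotone $f:[0,1]^d\to\mathbb R$ with $|f(x)-f(x')|\le\|x-x'\|_\infty$. We write $K(d,\varepsilon)$ for the least $k$ such that every $f\in\mathcal F_d$ is within uniform distance $\varepsilon$ of a constrained network with at most $k$ reflected neurons. Depth and width are unrestricted.

A neuron with $0<s<1$ can be split into one neuron with $s=0$ and one with $s=1$. This leaves the count unchanged, so we assume $s\in\{0,1\}$.

The first lemma lets us use ReLUs and skip connections in constructions. Put $\hat\tau(u)=\min(u,\alpha u/\beta)$.

**Lemma 1.** *Consider a feed-forward network with non-negative weights and skip connections, in which $k$ neurons use $\hat\rho$ or $\hat\tau$ and all others use ReLU. On $[0,1]^d$ it is a uniform limit of constrained networks with $k$ reflected neurons. If $\alpha=0$, the depth is unchanged, and the only added neurons carry values across skipped layers.*

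**Lemma 2.** *Every constrained network with fewer than $d$ reflected neurons has uniform error at least $1/(16d)$ on the function*
$$f(x)=\frac1d\sum_{i=1}^d\left(x_i-\frac{x_i^2}2\right)\in\mathcal F_d.$$
*This remains true if the weights of the first layer have arbitrary signs.*

### 3.2 Bends of an activation function

**Definition 2 (Bend).** Let $\Lambda\ge1$. A sequence $z_0<\dots<z_n$ has *length* $n$. It is

- *$\Lambda$-expanding* if $z_{j+1}-z_j\ge\Lambda(z_j-z_0)$ for $0<j<n$;
- *$\Lambda$-contracting* if $z_j-z_{j-1}\ge\Lambda(z_n-z_j)$ for $0<j<n$.

A *$\Lambda$-bend* of a non-decreasing function $\gamma$ is a $\Lambda$-expanding sequence whose image under $\gamma$ is strictly increasing and $\Lambda$-contracting. We omit $\Lambda$ when it equals $1$. The *bend number* $\operatorname{bend}(\gamma)$ is the supremum of the lengths of the bends of $\gamma$.

Equivalently, a sequence is $\Lambda$-expanding if $c-b\ge\Lambda(b-a)$ for any three of its points $a<b<c$, and symmetrically for $\Lambda$-contracting sequences. These properties therefore pass to subsequences. They are also invariant under increasing affine maps.

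**Lemma 3.**

(a) *A bend of length $pn$ contains a $(2^p-1)$-bend of length $n$.*

(b) *If $\breve\rho$ is strictly increasing and bounded below, then $\operatorname{bend}(\hat\rho)=\infty$.*

(c) *If $\operatorname{bend}(\hat\rho)=\infty$, then $\alpha=0$.*

A long bend allows one neuron to do the work of many threshold units.

**Lemma 4.** *Let $\gamma$ have a $\Lambda$-bend of length $n$. Let $\xi_0<\dots<\xi_n$ satisfy $\xi_{j+1}-\xi_j\le\Lambda(\xi_j-\xi_{j-1})$ for $0<j<n$. There is a network with non-negative weights, consisting of a ReLU layer, one copy of $\gamma$ and another ReLU layer, whose outputs $S_1,\dots,S_n$ satisfy, on $[\xi_0,\xi_n]$,*
$$0\le S_j\le1,\qquad S_j(\xi)=0\ \text{ for }\xi\le\xi_{j-1},\qquad S_j(\xi)\ge1-\frac1\Lambda\ \text{ for }\xi\ge\xi_j.$$

### 3.3 Building universal networks by composition

We apply Lemma 4 to $d-1$ of the inputs and leave the last input unprocessed. Convex neurons then form a function whose order of magnitude encodes the value of the target. One more application of Lemma 4 reads off this order of magnitude. It also absorbs the distortion caused by the unprocessed input, which is why the count is $d$ rather than $d+1$.

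**Lemma 5.** *Let $m\ge1$ be an integer and $\Lambda=2(m+1)^{d+1}$. Suppose $\gamma$ has a $\Lambda$-bend of length $m+1$. Let $f:[0,1]^d\to[0,1]$ be monotone, with $|f(x)-f(x')|\le\omega$ whenever $\|x-x'\|_\infty\le1/m$. Then $f$ is within $\omega+2/m$ of a network with non-negative weights, skip connections and seven hidden layers, made of $d$ copies of $\gamma$ and $(m+1)^d+O(dm)$ ReLUs.*

**Theorem 6.** *Suppose $\operatorname{bend}(\hat\rho)=\infty$. Every continuous monotone function on $[0,1]^d$ is a uniform limit of constrained networks with seven hidden layers and $d$ reflected neurons. For targets in $\mathcal F_d$, error $\varepsilon\le1$ is reached with $O_d(\varepsilon^{-d})$ neurons in total. Moreover,*
$$K(d,\varepsilon)=d\qquad\text{for all }0<\varepsilon<\frac1{16d}.$$

### 3.4 Activation functions with finite bend number

Several neurons with short bends can be composed to produce a longer bend. We now show that no fixed number of them is universal, even with unlimited help from convex neurons.

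**Definition 3 (Window).** A *window* is a dyadic subinterval of $[0,1]$ divided into $n$ equal steps by points $x_0<\dots<x_n$, where $n$ is a power of two. A *subwindow* is a window whose points are among these. Write $\Delta_jh=h(x_j)-h(x_{j-1})$. For $0<\theta\le1$, a non-decreasing function $h$ is *$\theta$-convex* on the window if
$$\Delta_jh\ge\theta\,\Delta_ih\qquad\text{for all }i<j.$$

Convex neurons preserve $\theta$-convexity. A reflected neuron almost preserves it, provided we pass to a suitable location and scale.

**Lemma 7.** *Let $g:\mathbb R\to\mathbb R$ be concave and non-decreasing, with no bend of length $B\ge2$. Let $m\ge9^B$ be a power of two, and let $\theta\in[1/2,1]$. If $h$ is $\theta$-convex on a window with $m^{B+4}$ steps, then $g\circ h$ is $\theta(1-1/m)$-convex on some subwindow with $m$ steps.*

**Theorem 8.** *Suppose $\operatorname{bend}(\hat\rho)<\infty$. There are $c,\varepsilon_0>0$, depending only on the bend number, such that*
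$$K(d,\varepsilon)\ge c\log\log(1/\varepsilon)\qquad\text{for all }d\ge1\text{ and }0<\varepsilon<\varepsilon_0.$$

The double logarithm cannot be improved, because composition can lengthen bends at a doubly exponential rate.

**Lemma 9.** *There is an admissible $\breve\rho$ with $\operatorname{bend}(\hat\rho)\le18$ and the following property. For every $q\ge1$, some composition of $2q+1$ copies of $\hat\rho$ with increasing affine maps has a bend of length $2^{2^q}-1$.*

**Theorem 10.** *For the activation of Lemma 9 and all sufficiently small $\varepsilon$,*
$$c\log\log(1/\varepsilon)\le K(d,\varepsilon)\le2d\log_2\log_2(1/\varepsilon)+O_d(1).$$

Partial monotonicity is specified by an indicator vector $\mathbf t\in\{-1,0,1\}^d$. The target is non-decreasing in $x_i$ if $t_i=1$, non-increasing if $t_i=-1$, and unrestricted if $t_i=0$. The first-layer weights on $x_i$ are correspondingly non-negative, non-positive or free.

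**Corollary 11.** *Let $\mathbf t\ne\mathbf 0$. If $\operatorname{bend}(\hat\rho)=\infty$, the least number of reflected neurons that is universal for continuous targets with indicator $\mathbf t$ is $d$. Otherwise no finite number is universal. The first statement also holds for $\mathbf t=\mathbf 0$.*

## 4 Comparison of activation functions

ELU (with parameter in $(0,1]$) and softplus are admissible, strictly increasing and bounded below. By Lemma 3(b), they fall under Theorem 6. The piecewise linear rectifiers behave very differently.

**Theorem 12.** *Let $0<\varepsilon<1/2$.*

(a) *For ReLU and leaky ReLU, $K(d,\varepsilon)\ge1/(8\varepsilon)-1$.*

(b) *If $\alpha=0$, then $K(d,\varepsilon)\le d(3/\varepsilon+2)$.*

(c) *If $\alpha>0$, then $K(d,\varepsilon)=O_{d,\beta/\alpha}(\varepsilon^{-1}\log(1/\varepsilon))$.*

The table collects the results for fixed $d$ and small $\varepsilon$.

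| Activation | Reflected neurons $K(d,\varepsilon)$ |
|---|---|
| ELU, softplus, any infinite bend number | exactly $d$ |
| Any finite bend number | $\Omega(\log\log(1/\varepsilon))$ |
| Activation of Lemma 9 | $\Theta(\log\log(1/\varepsilon))$ |
| ReLU | $\Theta(1/\varepsilon)$ |
| Leaky ReLU | $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-1}\log(1/\varepsilon))$ |

These results concern expressive power. The constructions use very large weights, and we make no claim about training. The logarithmic gap for leaky ReLU remains open. SELU with its standard parameters is not convex and is not covered.

## Appendix A: Detailed proofs

### A.1 Infinite bend number

**Proof of Lemma 1.** Put $\breve\tau(u)=\max(u,\alpha u/\beta)$. Its iterates converge locally uniformly to ReLU, and it equals ReLU if $\alpha=0$. Replace each ReLU by a sufficiently long chain of copies of $\breve\tau$.

Next remove the skip connections. Any bounded value $u$ can be carried across a layer by the identity $u=\breve\tau(u+c)-c$, valid for large $c$.

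Finally, as $c\to\infty$,
$$\frac{\breve\rho(cu)}{c\beta}\to\breve\tau(u),\qquad\frac{\hat\rho(cu)}{c\beta}\to\hat\tau(u)$$
locally uniformly. Substitute these expressions and absorb the positive factors into the weights and biases. By induction on the layers, locally uniform convergence of the continuous activations gives uniform convergence of the network on the cube. ∎

**Proof of Lemma 2.** Mollifying $\breve\rho$ preserves convexity and monotonicity and changes the network arbitrarily little. So we may assume that the network $F$ is smooth.

Fix a point $x$. There are fewer than $d$ reflected neurons, so some unit vector $e$ is orthogonal to the gradients at $x$ of all their pre-activations. A neuron with activation $\sigma$ and pre-activation $h$ satisfies
$$\partial_e^2(\sigma\circ h)=\sigma''(h)(\partial_eh)^2+\sigma'(h)\,\partial_e^2h.$$
At $x$, the first term is zero for reflected neurons and non-negative for the others. In the first layer $\partial_e^2h=0$, whatever the signs of the weights. All later weights are non-negative, so induction gives $\partial_e^2F(x)\ge0$.

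Let $o$ be the centre of the cube, let $0<c<1/d$, and put
$$G(x)=F(x)-f(x)-\frac c2\|x-o\|_2^2.$$
At every point there is a direction with $\partial_e^2G\ge1/d-c>0$. Hence $G$ attains its maximum over the ball of radius $1/2$ about $o$ on the boundary. If $\varepsilon$ is the uniform error, this gives $-\varepsilon\le G(o)\le\varepsilon-c/8$. Let $c\to1/d$. ∎

**Proof of Lemma 3.** (a) An expanding sequence satisfies $z_{j+1}-z_0\ge2(z_j-z_0)$. Therefore
$$z_{(i+1)p}-z_{ip}\ge(2^p-1)(z_{ip}-z_0).$$
The symmetric inequality holds for contracting sequences. Keep every $p$-th point.

(b) The function $\hat\rho$ increases strictly to a finite limit $M$. Starting from any $u_0$, choose $u_{j+1}>u_j$ so large that
$$u_{j+1}-u_j\ge u_j-u_0,\qquad M-\hat\rho(u_{j+1})\le\tfrac12\bigl(M-\hat\rho(u_j)\bigr).$$
Then $\hat\rho(u_j)-\hat\rho(u_{j-1})\ge M-\hat\rho(u_j)$, so every initial segment is a bend.

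(c) By (a), there are $\Lambda$-bends of length two for every $\Lambda$. The two secant slopes of such a bend have ratio at least $\Lambda^2$. All secant slopes of $\hat\rho$ lie in $[\alpha,\beta]$, so $\alpha=0$. ∎

**Proof of Lemma 4.** Let $u_0<\dots<u_n$ be the bend, and put $y_j=\gamma(u_j)$. Let $C$ be the piecewise linear function with $C(\xi_j)=u_j$. Consecutive gaps of $(u_j)$ grow by a factor of at least $\Lambda$, and those of $(\xi_j)$ by a factor of at most $\Lambda$. So the slopes of $C$ are positive and non-decreasing. On $[\xi_0,\xi_n]$ we can thus write
$$C(\xi)=u_0+\sum_{j<n}c_j\operatorname{ReLU}(\xi-\xi_j),\qquad c_j\ge0.$$
Define
$$S_j(\xi)=\operatorname{ReLU}\left(\frac{\gamma(C(\xi))-y_{j-1}}{y_n-y_{j-1}}\right).$$
This function is non-decreasing, vanishes at $\xi_{j-1}$ and equals $1$ at $\xi_n$. Since $(y_j)$ is $\Lambda$-contracting,
$$1-S_j(\xi_j)=\frac{y_n-y_j}{y_n-y_{j-1}}\le\frac1\Lambda.\qquad∎$$

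**Proof of Lemma 5.** Apply Lemma 4 with $\xi_j=j/m$, $0\le j\le m$, to each of $x_1,\dots,x_{d-1}$. This uses $d-1$ copies of $\gamma$. Put $S_0=1$. For $p\in\{0,\dots,m\}^d$ define
$$A_p(x)=2\operatorname{ReLU}\left((m+1)\sum_{i<d}\bigl(S_{p_i}(x_i)-1\bigr)+mx_d-p_d+1\right).$$
These functions have three properties on the cube.

- We always have $0\le A_p\le2(m+1)$.
- If $p\le mx$ coordinatewise, then $A_p(x)\ge2\bigl(1-(d-1)(m+1)/\Lambda\bigr)\ge1$.
- If $p_i\ge mx_i+1$ for some $i$, then $A_p(x)=0$. For $i=d$ this is immediate. For $i<d$ it follows from $S_{p_i}(x_i)=0$.

In particular, $A_p(x)>0$ implies $p\le\lceil mx\rceil$, with rounding taken coordinatewise.

Let $\lambda(p)=\lfloor mf(p/m)\rfloor\in\{0,\dots,m\}$, and set
$$H(x)=\sum_p\Lambda^{\lambda(p)}A_p(x).$$
Fix $x$, and write $\lambda^-=\lambda(\lfloor mx\rfloor)$ and $\lambda^+=\lambda(\lceil mx\rceil)$. Since $\lambda$ is monotone,
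$$\Lambda^{\lambda^-}\le H(x)\le2(m+1)^{d+1}\Lambda^{\lambda^+}=\Lambda^{\lambda^++1}.$$

Apply Lemma 4 once more, with $\xi_j=\Lambda^j$ for $0\le j\le m+1$. Call the outputs $S'_j$, and put
$$F(x)=\frac1m\sum_{j=1}^{m+1}S'_j(H(x)).$$
The terms with $j\le\lambda^-$ are at least $1-1/\Lambda$, and those with $j\ge\lambda^++2$ vanish. Hence
$$f(x)-\omega-\frac1m-\frac1\Lambda\le\left(1-\frac1\Lambda\right)\frac{\lambda^-}m\le F(x)\le\frac{\lambda^++1}m\le f(x)+\omega+\frac1m.$$
As $\Lambda\ge m$, the error is at most $\omega+2/m$. The network has three layers for the $S_j$, one for the $A_p$ and three for the $S'_j$, with the stated number of neurons. ∎

**Proof of Theorem 6.** Normalize the target to take values in $[0,1]$. By Lemma 3(a), the function $\gamma=\hat\rho$ satisfies the hypothesis of Lemma 5 for every $m$. By Lemma 3(c), $\alpha=0$. So Lemma 1 converts the resulting network without increasing its depth, and only $x_d$ has to be carried across layers.

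The error tends to zero as $m\to\infty$, by uniform continuity. For $f\in\mathcal F_d$, subtracting $f(0)$ gives the normalization, with $\omega=1/m$. Then $m=\lfloor3/\varepsilon\rfloor+1$ suffices. Lemma 2 gives the matching lower bound on $K$. ∎

### A.2 Finite bend number

We first record that $\theta$-convexity is preserved by the following operations.

- *Passing to a subwindow.* Each new increment is a sum of equally many old increments.
- *Taking non-negative combinations and adding constants.*
- *Composing with a convex non-decreasing $\sigma$.* Let $i<j$. If $\Delta_ih=0$, there is nothing to prove. Otherwise $\Delta_jh>0$, and the secant slope of $\sigma$ on step $j$ is at least its secant slope on step $i$.

**Proof of Lemma 7.** Put $y=g\circ h$. If $y$ is constant on the first or the last quarter of the window, divide that quarter into $m$ steps and we are done.

Otherwise $h$ has a positive increment in the first quarter, so all its later increments are positive. Since $y$ is not constant on the last quarter, concavity shows that $g$ is strictly increasing up to the value of $h$ at the start of that quarter.

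We restrict to the second quarter and renumber its points from $0$. It has at least $m^{B+3}$ steps. On it,
$$l_j=\Delta_jh>0,\qquad r_j=\Delta_jy>0,$$
and the slopes $\sigma_j=r_j/l_j$ are non-increasing. Put $L=m^3$.

*Case 1: $l_{j+L}<2l_j$ for some $j$.* By $\theta$-convexity, $l_j/2\le l_i\le4l_j$ for $j\le i\le j+L$. So in this range any two increments of $h$ are within a factor $8$ of each other.

Call $m$ consecutive steps a *block* if they form a subwindow. If the last slope of some block is at least $1-1/m$ times its first slope, then $y$ is $\theta(1-1/m)$-convex on that block, as required.

Suppose there is no such block, and put $q=5m^2$. At least $4m$ blocks lie between steps $i$ and $i+q$. For $j\le i\le j+L-q$ it follows that
$$\sigma_{i+q}\le(1-1/m)^{4m}\sigma_i\le\sigma_i/16,\qquad\text{and hence}\qquad r_{i+q}\le r_i/2.$$

Consider the points $w_t=x_{j+tq}$ for $0\le t\le9^{B-1}$. They stay in the range because $9^{B-1}q\le L$. Each gap of the sequence $y(w_t)$ is at most half of the previous gap, so this sequence is contracting. The gaps of $h(w_t)$ are within a factor $8$ of each other, so its subsequence with
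$$t=0,\ 1,\ 9,\ \dots,\ 9^{B-1}$$
is expanding. This subsequence is a bend of $g$ of length $B$, a contradiction.

*Case 2: $l_{j+L}\ge2l_j$ whenever both are defined.* Each gap of the sequence $h(x_{tL})$, $0\le t\le m^B$, is at least twice the previous gap. This sequence is therefore expanding. Consequently the strictly increasing sequence $z_t=y(x_{tL})$ has no contracting subsequence of length $B$.

We claim that every sequence $z_0<\dots<z_{m^a}$ has at least one of the following properties.

1. For some $1\le i\le a$, there is an index interval $[cm^i,(c+1)m^i]$, with $c$ an integer, over whose $m$ equal parts the increments of $z$ are non-decreasing.
2. There is a contracting subsequence of length $a+1$.

For $a=0$, property 2 holds. For $a\ge1$, divide $[0,m^a]$ into $m$ equal parts. If their increments are non-decreasing, property 1 holds. Otherwise some part $J$ has a smaller increment than the part before it. Apply the induction hypothesis to $J$. If it gives property 1, we are done. If it gives a contracting subsequence of length $a$, prepend $z_0$. The new first gap exceeds the whole increment over $J$, so the longer sequence is contracting. This proves the claim.

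For our sequence, with $a=B$, property 2 is excluded. Property 1 gives a subwindow with $m$ steps on which $y$ is $1$-convex. ∎

**Proof of Theorem 8.** Let $B=\operatorname{bend}(\hat\rho)+1$ and $E=B+4$. For $k\ge1$ put
$$m=2^{Ck},\qquad T=CkE^k.$$
Here the integer $C=C(B)$ is chosen so large that $m\ge\max(9^B,2kT)$ for all $k\ge1$. Consider the target
$$f(x)=\frac x2+\frac1{2T}\sum_{i=1}^T\operatorname{dist}(x,2^{1-i}\mathbb Z).$$
Its slopes lie in $[0,1]$, so as a function of the first coordinate it belongs to $\mathcal F_d$. Let $F$ be a constrained network with at most $k$ reflected neurons and error at most $\varepsilon$. Fix all other inputs at zero.

Start with the window that divides $[0,1]$ into $2^T=m^{E^k}$ steps. The input $x$ is $1$-convex on it. Process the neurons one at a time, layer by layer, keeping a window on which all outputs computed so far are $\theta$-convex. An unreflected neuron changes neither the window nor $\theta$. At a reflected neuron, apply Lemma 7. This replaces the number of steps by its $E$-th root, which is still at least $m$, and multiplies $\theta$ by at least $1-1/m$. Throughout,
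$$\theta\ge1-\frac km\ge1-\frac1{2T}\ge\frac12.$$

We end with a window of at least two steps on which $F$ is $\theta$-convex. Its step is $\delta=2^{-i}$ for some $1\le i\le T$, and its left endpoint is a multiple of $2\delta$. Consider the sum defining $f$ at the first three points of this window. The terms with index below $i$ are affine there, and those with index above $i$ vanish. Term $i$ takes the values $0,\delta,0$. Hence
$$\Delta_1f-\Delta_2f=\delta/T.$$
On the other hand, $\Delta_1f\le\delta$, so
$$\Delta_2f+2\varepsilon\ge\Delta_2F\ge\theta\,\Delta_1F\ge\theta(\Delta_1f-2\varepsilon)\ge\Delta_1f-\frac\delta{2T}-2\varepsilon.$$
Therefore $\varepsilon\ge\delta/(8T)\ge2^{-T}/(8T)$. Since $\log T=O_B(k)$, the theorem follows. ∎

### A.3 Sharpness of the gap

**Proof of Lemma 9.** We deform an expanding sequence into a contracting one by $2q+1$ concave maps, each having only short bends. We then place all these maps in the graph of a single function.

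*Step 1: the sequences.* Fix $q\ge1$, and put
$$P=2^q,\qquad n=2^P-1,\qquad W=2n+1.$$
For $1\le j\le n$, let $v(j)\in\{0,\dots,P-1\}$ be the exponent of $2$ in $j$. For $b\in\{1,2,4,\dots,P\}$, let $v_b(j)=b\lfloor v(j)/b\rfloor$.

A pair of integer-valued functions $R,D$ defines an increasing sequence $z_0,\dots,z_n$ through
$$a_1=0,\qquad a_{j+1}=a_j+R(j+1)-D(j),\qquad z_j=\sum_{i=1}^jW^{a_i}.$$
We use two families of such sequences:
$$X_b:\quad R=2W^v,\ \ D=W^{v_b};\qquad\qquad Y_b:\quad R=W^{v_b},\ \ D=2W^v.$$
List them in the order
$$X_P,\ X_{P/2},\ \dots,\ X_1,\ Y_1,\ Y_2,\ \dots,\ Y_P.$$
Along this list, $R$ never increases and $D$ never decreases. So for consecutive members $z,z'$, the difference $a'_j-a_j$ is non-increasing in $j$. The piecewise linear map $z_j\mapsto z'_j$ has slopes $W^{a'_j-a_j}$, and is therefore increasing and concave. We call these $2q+1$ maps *pieces*, and we call the points $z_j$ the *nodes* of the piece.

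*Step 2: comparing gaps.* For $i<j$,
$$a_j-a_i=R(j)-D(i)+\sum_{i<t<j}\bigl(R(t)-D(t)\bigr).$$
In $X_b$ the summands are positive, so $a_j>a_i$ whenever $v_b(j)\ge v_b(i)$. If instead $v_b(t)<v_b(i)$ for all $t\in(i,j]$, then $v(t)\le v_b(i)-1$ for these $t$, and
$$a_j-a_i\le2nW^{v_b(i)-1}-W^{v_b(i)}<0.$$
Thus on any interval of indices, $a$ has a unique maximum, at the *last* index maximizing $v_b$. The symmetric argument shows that in $Y_b$ the unique maximum is at the *first* such index. Since the exponents are integers and $W>n$, the gap at the maximum exceeds the sum of all other gaps in the interval.

Now take $0\le i<j<k\le n$. Let $V$ and $V'$ be the maxima of $v$ on $(i,j]$ and $(j,k]$. They are different, because between two integers with equal $v$ lies one with larger $v$. By the preceding paragraph, $z_j-z_i\ne z_k-z_j$, and
$$\begin{aligned}
\text{in }X_b:\qquad&z_k-z_j>z_j-z_i\iff\lfloor V'/b\rfloor\ge\lfloor V/b\rfloor,\\
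\text{in }Y_b:\qquad&z_k-z_j>z_j-z_i\iff\lfloor V'/b\rfloor>\lfloor V/b\rfloor.
\end{aligned}\tag{1}$$
For $b=P$ all these floors are zero. So $X_P$ is expanding and $Y_P$ is contracting, and the composition of the $2q+1$ pieces has a bend of length $n$.

*Step 3: no four nodes of a piece form a bend.* Suppose three nodes form a bend, and apply (1).

- For $X_{2b}\to X_b$, we get $\lfloor V'/(2b)\rfloor\ge\lfloor V/(2b)\rfloor$ and $\lfloor V'/b\rfloor<\lfloor V/b\rfloor$. So $\lfloor V/b\rfloor$ is odd and $\lfloor V'/b\rfloor$ is even.
- For $Y_b\to Y_{2b}$, we get $\lfloor V'/b\rfloor>\lfloor V/b\rfloor$ and $\lfloor V'/(2b)\rfloor\le\lfloor V/(2b)\rfloor$. So $\lfloor V/b\rfloor$ is even and $\lfloor V'/b\rfloor$ is odd.
- For $X_1\to Y_1$, we get $V=V'$, which is impossible.

In a bend of four nodes, the floor belonging to the middle interval would have to be both even and odd.

*Step 4: a single activation.* Enumerate all pieces for all $q$. Put $g(u)=u$ for $u\le0$. Suppose $g$ has been defined up to $U\ge0$. Continue its graph from $(U,g(U))$ with a copy of the next piece, stretched as follows. First stretch it vertically until its rise between its first two nodes exceeds $g(U)$. Then stretch it horizontally until its domain has length at least $1$ and its slopes are below all earlier slopes.

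The resulting $g:\mathbb R\to\mathbb R$ is increasing, concave, Lipschitz and not affine. So $\breve\rho(u)=-g(-u)$ is admissible, with $\hat\rho=g$. On its domain, each piece equals $g$ composed on both sides with increasing affine maps. Step 2 therefore gives the required compositions.

*Step 5: the bend number of $g$.* First let $u_0<\dots<u_r$, $r\ge2$, be a bend consisting of nodes of the copies. Let $[U,U']$ be the domain of the copy with $U<u_r\le U'$. If $u_1\le U$, then
$$g(u_1)-g(u_0)\le g(U)<g(u_r)-g(u_1),$$
so the image is not contracting. Hence $u_1,\dots,u_r$ are nodes of one copy, and Step 3 gives $r\le3$. So no five nodes form a bend.

Now suppose $g$ has an arbitrary bend $u_0<\dots<u_{19}$. Split it into five consecutive groups of four points. An affine function has no bend of four points $a<b<c<e$, since $b$ would be the midpoint of both $[a,c]$ and $[a,e]$. So the convex hull $I_j$ of the $j$-th group contains a node $w_j$. For $i<j<k$,
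$$w_j-w_i\le\max I_j-u_0\le\min I_{j+1}-\max I_j\le w_k-w_j.$$
Symmetrically, $g(w_k)-g(w_j)\le g(w_j)-g(w_i)$. The five nodes thus form a bend, a contradiction. Hence $\operatorname{bend}(g)\le18$. ∎

**Proof of Theorem 10.** The lower bound is Theorem 8. For the upper bound, put
$$m=\lfloor3/\varepsilon\rfloor+1,\qquad\Lambda=2(m+1)^{d+1},\qquad p=\lceil\log_2(\Lambda+1)\rceil.$$
The least $q\ge1$ with $2^{2^q}-1\ge p(m+1)$ satisfies $q\le\log_2\log_2(1/\varepsilon)+O_d(1)$. Let $\gamma$ be the corresponding composition from Lemma 9. By Lemma 3(a), it has a $\Lambda$-bend of length $m+1$. Lemmas 5 and 1 give $K(d,\varepsilon)\le d(2q+1)$. ∎

### A.4 Partial monotonicity and rectifiers

**Proof of Corollary 11.** Replacing $x_i$ by $1-x_i$ where necessary, assume $t_i\in\{0,1\}$. Lemma 2 shows that at least $d$ reflected neurons are needed.

Suppose the bend number is infinite. Multilinear interpolation on a fine grid preserves the prescribed monotonicity, so we may assume that the target $f$ is Lipschitz. Then
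$$f(x)-C\sum_{i:\,t_i=0}(1-x_i)$$
is monotone for large $C$. Approximate it by Theorem 6. The subtracted term is computed by one ReLU in the first layer, where the weights on these inputs are free. Add this neuron to the output and convert it as in the proof of Lemma 1. No further reflected neuron is used.

If the bend number is finite and some $t_i=1$, the proof of Theorem 8 applies along the $i$-th coordinate. ∎

**Proof of Theorem 12.** (a) Consider a network with at most $k$ reflected neurons along the first coordinate, with the other inputs fixed. Put $n=k+1$ and
$$f(x)=\tfrac12x+\tfrac12\operatorname{dist}(x,n^{-1}\mathbb Z).$$
A non-decreasing pre-activation takes both strictly positive and strictly negative values on at most one of the $n$ intervals $[j/n,(j+1)/n]$. So on one of these intervals every reflected neuron acts as a non-decreasing linear map, and the network is convex there. At the midpoint of that interval, $f$ exceeds its chord by $1/(4n)$. The error is therefore at least $1/(8n)$.

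For (b) and (c), let $m=\lfloor3/\varepsilon\rfloor+1$, $\Lambda=2(m+1)^{d+1}$ and $Q\ge\Lambda+1$. Let $\gamma$ be piecewise linear between points $u_0<\dots<u_{m+1}$, with $j$-th segment of width $Q^j$ and height $Q^{-j}$. These points form a $\Lambda$-bend. By Lemmas 5 and 1, it suffices to build $\gamma$ on $[u_0,u_{m+1}]$ from copies of $\hat\tau$.

(b) Here $\hat\tau(u)=\min(u,0)$. The concave increasing function $\gamma$ is a constant plus a non-negative combination of $\hat\tau(u-u_j)$, $1\le j\le m+1$. Hence $K(d,\varepsilon)\le d(m+1)$.

(c) Take $Q=(\beta/\alpha)^{p/2}$, where $p$ is the least integer for which $Q\ge\Lambda+1$. At each of its $m$ corners, the slope of $\gamma$ is multiplied by $(\alpha/\beta)^p$. A chain of $p$ copies of $\hat\tau$, suitably translated, produces one such corner, and composing $m$ such chains with an increasing affine map produces $\gamma$. Hence
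$$K(d,\varepsilon)\le dmp=O_{d,\beta/\alpha}\bigl(\varepsilon^{-1}\log(1/\varepsilon)\bigr).\qquad∎$$
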